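\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\diag}{diag}

\title{Hidden convexity or NP-hardness:\\ a dichotomy for model predictive control of a fixed plant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baayen and Postek showed that interior KKT points of regular model predictive control problems are globally optimal, and gave a weaker guarantee when control bounds are active. We determine, plant by plant, when that guarantee can be strengthened to global optimality. Fix an analytic, time-invariant, efficiently computable plant that starts at an equilibrium and has an invertible control-to-output Jacobian. Allow time-varying bounds, and convex quadratic objectives that may couple time steps. Then either every admissible box of controls is mapped onto a polytope, and all KKT points are global minima, or the optimal value is NP-hard to approximate within any factor. With a single control, the first case occurs exactly when the output obeys an affine recursion whose coefficients depend on the current control alone. For single-control minimum-phase plants that can be steered back to equilibrium, we prove a second dichotomy, with constant bounds and strong NP-hardness. The semi-implicit Saint-Venant model of a rectangular reach with at least two nodes always lies on the hard side of the first dichotomy. At small flows, for all but at most one friction coefficient, and with large targets allowed, even unweighted least-squares tracking of its water level is NP-hard to solve exactly.
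\end{abstract}

\section{Introduction}
Model predictive control (MPC) of a river or a pipe network solves a long sequence of optimization problems. The targets and the limits on the actuators change from one problem to the next, while the physical system, or \emph{plant}, stays the same. An operator therefore wants to know whether the problems posed on one particular plant can be solved to global optimality.

Baayen and Postek \cite{BP} gave a partial answer. In their \emph{regular} MPC (rMPC) problems, the objective is a convex function $f$ composed with a control-to-output map $T$ whose Jacobian is invertible. The composition is invex, so interior KKT points are global minima. A KKT point with active bounds is only compared with those outputs that lie in a tangent cone. Global optimality is recovered if the set $Y$ of attainable outputs is convex, a property known as \emph{hidden convexity}. In their experiment on a river reach, bounds are active, and yet a thousand starting points all lead to the same solution. This raises the hope that invexity gives more than has been proved, at least for the plants met in practice.

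In this paper we show that no individual analytic plant, started at an equilibrium, admits such an improvement for all bounds and convex objectives, unless it already has hidden convexity. Every other plant has non-global local minima and poses NP-hard problems. We also identify the plants with hidden convexity, and show that the river is not among them.

Earlier work on the tractable side gives conditions for convexity of attainable sets \cite{Polyak,WR}, convex reformulations for special classes of systems \cite[e.g.]{AVB,KZ,KS}, and algorithms that assume hidden convexity \cite{FHH}. Classical hardness results in control typically take the system to be part of the input \cite{BT}, and so say nothing about a given plant. The closest result that we know is due to Bodirsky, Jonsson and von Oertzen \cite{BJO}. They show that linear constraints, together with one semi-algebraic relation that excludes an interval between two of its rational points, give an NP-hard feasibility problem. We borrow their use of excluded intervals to encode one-in-three satisfiability. In their setting the relation can be imposed on any variables. Here all copies of it must be cut from a single trajectory of a plant, which may be unstable and may never forget its past.

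Our contributions are the following.
\begin{enumerate}[(a)]
\item For mathematical optimization, we prove that each plant gives either convex programs over explicit polytopes, or problems that are NP-hard to approximate (Theorem \ref{thm:main}). Under further assumptions, a similar alternative holds for each fixed pair of bounds (Theorem \ref{thm:fixed}).
\item For nonlinear analysis, we characterize the tractable plants by a second-order identity and, for a single control, by a normal form (Corollary \ref{cor:equiv}).
\item For optimal control, we prove hardness for a single river reach with a single gate. At small flows, and with at most one exceptional friction coefficient, we do so for the unweighted tracking objective (Theorem \ref{thm:river}).
\end{enumerate}

Section \ref{sec:plants} defines the plants under study. Section \ref{sec:dich} states and proves the two dichotomies, and Section \ref{sec:river} treats the river.

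\section{Regular plants}\label{sec:plants}
We consider the dynamics
\[
x_t=F(x_{t-1},u_t),\qquad y_t=G(x_t),\qquad x_0=0,
\]
with states $x_t\in\mathbb R^m$, and controls and outputs $u_t,y_t\in\mathbb R^p$.

\begin{defn}\label{def:plant}
The pair $(F,G)$ is a \emph{regular plant} if
\begin{enumerate}
\item $F$ and $G$ are real-analytic on open sets containing the origin, with $F(0,0)=0$ and $G(0)=0$,
\item the matrix $D_u(G\circ F)(0,0)$ is invertible,
\item near the origin, $F$ and $G$ can be evaluated at a rational point in time polynomial in the length of that point and in the number of bits of accuracy.
\end{enumerate}
\end{defn}

Condition 1 means that all variables are measured from an equilibrium. In examples we leave this shift implicit. Condition 2 is the output controllability condition of \cite{BP} at the equilibrium. Condition 3 holds, for instance, for rational functions with real algebraic coefficients.

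For a horizon $N$, let $T=T_N$ map $u=(u_1,\dots,u_N)$ to $y=(y_1,\dots,y_N)$. This map is \emph{causal}: $y_t$ depends only on $u_1,\dots,u_t$. Let $\Omega_N$ be the connected component of $0$ in the open set on which $T$ is defined and $DT$ is invertible. A box $U=\{u:u^L\le u\le u^U\}$, with $u^L<u^U$ in every coordinate, is \emph{admissible} if $U\subset\Omega_N$. We study
\begin{equation}\label{eq:P}
\min_u\,(f\circ T)(u)\quad\text{subject to}\quad u\in U, \tag{$\mathcal P$}
\end{equation}
with $U$ admissible and $f$ convex and continuously differentiable. With the dynamics written as equality constraints, every such problem meets all eight conditions of \cite[Definition 2.1]{BP}. In complexity statements the plant is fixed, $N$ is given in unary, and the other data are rational.

For coordinates $i,j,l\in\{1,\dots,pN\}$, put
\[
\Gamma^i_{jl}(u):=\big[DT(u)^{-1}\,\partial_j\partial_lT(u)\big]_i .
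\]

\begin{defn}
A regular plant is \emph{polyhedral} if, for every $N$, we have $\Gamma^i_{jl}\equiv0$ on $\Omega_N$ whenever $j,l\neq i$.
\end{defn}

By analyticity it is enough to check this identity near the origin. It has the following meaning.

\begin{lem}\label{lem:faces}
A regular plant is polyhedral if and only if, in every open box contained in some $\Omega_N$, each slice $\{u_i=\mathrm{const}\}$ is mapped by $T$ into a hyperplane. For $p=1$, this holds if and only if there are germs of analytic functions $a_0,a_1,\dots$ at $0$ such that, for every $t$ and all $(u_1,\dots,u_t)$ near the origin,
\begin{equation}\label{eq:normal}
y_t=a_0(u_t)+\sum_{k=1}^{t-1}a_k(u_t)\,y_{t-k}.
\end{equation}
\end{lem}

\begin{proof}
Let $\nu(u)$ be row $i$ of $DT(u)^{-1}$. It spans the row vectors that annihilate all $\partial_lT$ with $l\ne i$. Differentiating $\nu\,\partial_lT=\delta_{il}$ gives $(\partial_j\nu)\,\partial_lT=-\Gamma^i_{jl}$. If the plant is polyhedral, then $\partial_j\nu$ is a multiple of $\nu$ for each $j\neq i$. The direction of $\nu$ is then constant on each slice, and it is normal to a hyperplane containing the image. Conversely, the normal of such a hyperplane is a multiple of $\nu$ and annihilates $\partial_j\partial_lT$ for $j,l\ne i$.

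Let $p=1$. Equation \eqref{eq:normal} exhibits the required hyperplanes near the origin. For the converse, take $N=i=t$. The last entry of $\nu$ is non-zero, so the equation of the hyperplane can be solved for $y_t$. This gives \eqref{eq:normal}, with analytic coefficients that might depend on $t$. Setting $u_1=0$ shifts time by one step, while $(y_2,\dots,y_{t-1})$ still ranges over an open set. Hence the coefficients for $t$ extend those for $t-1$.
\end{proof}

\begin{exmp}
Affine plants are polyhedral. So is a tank with level $y$, constant inflow $q>0$, valve opening $u$ and outflow $uy$, because $y_t=y_{t-1}+q-u_ty_t$ gives $y_t=(y_{t-1}+q)/(1+u_t)$.
\end{exmp}

\begin{exmp}\label{ex:tank}
With Torricelli's outflow law the tank obeys $y_t=y_{t-1}+q-u_t\sqrt{y_t}$. It is not polyhedral, since $y_2$ is not affine in $y_1$ for fixed $u_2>0$.
\end{exmp}

\begin{exmp}
The hydropower model of \cite[Example 2.7]{BP}, with a constant inflow $q$ added, reads $y_t=y_{t-1}+q-u_t/y_{t-1}$. It is not polyhedral, for the same reason.
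\end{exmp}

\section{The dichotomy}\label{sec:dich}
\subsection{Statement of the main results}
Our main result is proved in Section \ref{sec:proof1}.

\begin{thm}\label{thm:main}
Fix a regular plant.
\begin{enumerate}[(i)]
\item Suppose that it is polyhedral. Then $T$ is injective on every admissible box $U$, and
\begin{equation}\label{eq:polytope}
T[U]=\big\{y:\ DT(u^L)^{-1}(y-T(u^L))\ge0,\ \ DT(u^U)^{-1}(y-T(u^U))\le0\big\}.
\end{equation}
Every KKT point of \eqref{eq:P} is a global minimum.
\item Suppose that it is not polyhedral.
\begin{enumerate}[(a)]
\item For some horizon, admissible box and target $r$, problem \eqref{eq:P} with $f(y)=\|y-r\|_2^2$ has a local minimum that is not global.
\item Given an admissible box $U$ and an objective $f(y)=(y-r)^TW(y-r)$ with $W\succeq0$, it is NP-hard to distinguish the case that $f\circ T$ vanishes at an interior point of $U$ from the case that $f\circ T>1$ on $U$. This remains true if $U$ and $r$ must lie within any prescribed distance of the origin, in the maximum norm.
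\end{enumerate}
\end{enumerate}
\end{thm}

In case (i), two simulations with their Jacobians turn \eqref{eq:P} into a convex program with $2pN$ linear inequalities. In case (ii), the optimal value cannot be approximated within any factor in polynomial time, unless $\mathrm P=\mathrm{NP}$. Two corollaries follow at once.

\begin{cor}\label{cor:equiv}
For a regular plant, the following are equivalent: every KKT point of every problem \eqref{eq:P} is a global minimum; every local minimum of every unweighted least-squares problem \eqref{eq:P} is global; every admissible box has a convex image; the plant is polyhedral. For $p=1$ they are also equivalent to \eqref{eq:normal}.
\end{cor}

For the third statement, note that a convex image implies the second by the argument that ends the proof of (i), applied to a small box. Indeed, the boxes in (ii)(a) can be taken so small that $T$ is injective on them.

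\begin{cor}
For every regular plant that is not polyhedral, it is NP-hard to decide whether \eqref{eq:P} has an interior KKT point.
\end{cor}

This is because an interior KKT point has $\nabla f=0$, and hence $f=0$ for the objectives in (ii)(b). Invexity thus certifies an interior solution once it is found, but does not make it easy to find.

The shape of the control set matters here, since sufficiently small Euclidean balls have convex images for every regular plant \cite{Polyak}. Also, the proof of (ii)(b) uses exponentially narrow bounds and exponentially large weights. Our second result avoids both, under more assumptions.

By Condition 2, near the origin we can solve $G(F(x,u))=y$ for $u=\Psi(x,y)$. The \emph{inverse plant} is $x_t=\Phi(x_{t-1},y_t)$, where $\Phi(x,y):=F(x,\Psi(x,y))$. The plant is \emph{minimum phase} if $D_x\Phi(0,0)$ has spectral radius less than one.

\begin{thm}\label{thm:fixed}
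Fix a minimum-phase regular plant with $p=1$, and a compact interval $I$ with $0\in\interior I$. Suppose that $I^N$ is admissible for every $N$, and that every state reachable with controls in $I$ can be steered arbitrarily close to the origin with controls in $I$. Consider \eqref{eq:P} with $U=I^N$.
\begin{enumerate}[(i)]
\item If $T_N[I^N]$ is convex for every $N$, then every KKT point is a global minimum.
\item Otherwise it is NP-hard to distinguish optimal value $0$ from optimal value greater than $1$. The objective can be taken to be a sum of squares of affine functions and of their positive parts, each involving a bounded number of outputs, with coefficients from a fixed finite set.
\end{enumerate}
\end{thm}

For example, take the tank of Example \ref{ex:tank} at level $1$, with any bounds $0<u^L<q<u^U$. Its level stays positive and is strictly decreasing in the current control. It is minimum phase because its state is its output, and the control $u=q$ brings the level back towards $1$. For $N=2$, the attainable set lies on the side $y_1+q\ge y_2+u^L\sqrt{y_2}$ of a strictly concave curve and contains an arc of that curve, so it is not convex. Thus MPC of this one tank is strongly NP-hard, for objectives that couple time steps.

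\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof1}
\paragraph{Part (i).}
An invertible Jacobian does not by itself imply injectivity. We use the local-to-global argument of Tietze and Nakajima, in the form for maps \cite{BK}.

Let $u^\circ\in U$, and let $\ell_i(y)$ be coordinate $i$ of $DT(u^\circ)^{-1}(y-T(u^\circ))$. By Lemma \ref{lem:faces}, $\ell_i\circ T$ vanishes on the slice $u_i=u_i^\circ$. Its derivative with respect to $u_i$ equals $1$ at $u^\circ$, so nearby it has the sign of $u_i-u^\circ_i$. Hence $T$ maps a neighbourhood of $u^\circ$ in $U$ homeomorphically onto a convex set, namely a small ball intersected with half-spaces.

Measure the length of a path in $U$ by the Euclidean length of its image. Since $U$ is compact and $DT$ is invertible, any two distinct points are joined by a shortest path, of positive length. By local convexity its image is locally straight, and so is a line segment. Therefore $T$ is injective on $U$, and $Y:=T[U]$ is convex.

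The hyperplane of each facet supports $Y$ locally, and hence globally. Every facet contains $u^L$ or $u^U$, so $Y$ is contained in the right-hand side $P$ of \eqref{eq:polytope}. Moreover, $\partial Y\subset T[\partial U]\subset\partial P$. Thus $Y\cap\interior P$ is non-empty, open and closed in $\interior P$, and $Y=P$.

Finally, let $u^*$ be a KKT point, $y^*=T(u^*)$ and $y\in Y$. The preimage of the segment from $y^*$ to $y$ is a smooth path in $U$ starting at $u^*$. The KKT conditions give $\nabla f(y^*)^T(y-y^*)\ge0$, whence $f(y)\ge f(y^*)$.

\paragraph{Part (ii)(a).}
For some horizon there is a point $\bar u$, as near to the origin as we like, with $\Gamma^i_{jl}(\bar u)\ne0$ for some $j,l\neq i$. Let $\nu$ be plus or minus row $i$ of $DT(\bar u)^{-1}$, and put $\phi(w):=\nu\,(T(\bar u+w)-T(\bar u))$. On $w_i=0$ we have $\phi(w)=\pm\frac12\sum_{j,l}\Gamma^i_{jl}w_jw_l+O(\|w\|^3)$.

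If $\Gamma^i_{jj}\neq0$ for some $j\neq i$, choose the sign that makes the coefficient of $w_j^2$ negative, and let $w_j$ range over $[-\varepsilon,2\varepsilon]$. Otherwise, make the coefficient of $w_jw_l$ negative, and let $(w_j,w_l)$ range over $[-\varepsilon,2\varepsilon]^2$. Keep the other coordinates at zero. For small $\varepsilon$, the lowest corner of this degenerate box is a strict local minimum of $\phi$, and the highest corner has a smaller value.

A non-global local minimum persists near the lowest corner when we thicken the box slightly and perturb $\phi$ uniformly by a small amount. With $r=T(\bar u)-\Lambda\nu^T$, the function $\|T(\bar u+w)-r\|_2^2/(2\Lambda)$ equals a constant plus $\phi(w)+O(1/\Lambda)$. A large $\Lambda$ therefore proves the claim.

\paragraph{Part (ii)(b).}
We reduce from positive one-in-three satisfiability, which is NP-complete \cite[LO4]{GJ}. Given triples of indices in $\{1,\dots,K\}$, it asks for $\sigma\in\{-1,1\}^K$ with $\sigma_\alpha+\sigma_\beta+\sigma_\gamma=-1$ for every triple $(\alpha,\beta,\gamma)$. Put
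\[
\Sigma(\sigma):=\sum_{(\alpha,\beta,\gamma)}(\sigma_\alpha+\sigma_\beta+\sigma_\gamma+1)^2 .
\]
If the instance is unsatisfiable, then the signs of $\sigma$ violate some equation by at least $2$. Hence, for an unsatisfiable instance,
\begin{equation}\label{eq:gap}
\big||\sigma_k|-1\big|\le\tfrac15\ \text{ for all }k\quad\Longrightarrow\quad\Sigma(\sigma)\ge(2-\tfrac35)^2>1 .
\end{equation}

Since the plant is not polyhedral, polarization gives a horizon $L$, a coordinate $i$ and a vector $e\in\{0,1\}^{pL}$ with $e_i=0$ such that
\[
\kappa(u):=-\tfrac12\big[DT_L(u)^{-1}D^2T_L(u)(e,e)\big]_i
\]
is not identically zero. Fix an index $j$ with $e_j=1$. Fix also $d\ge0$ and a rational vector $\omega$ such that the coefficient $c$ of $\tau^d$ in $\kappa(\tau\omega)$ is non-zero. All of these depend only on the plant.

Take $N=KL$ and divide time into $K$ \emph{episodes} of length $L$. A superscript $k$ denotes the part of a vector in episode $k$. Define $\kappa_k$ as $\kappa$ was defined, using $T=T_N$, with $e$ and the coordinate $i$ placed in episode $k$. By causality, $\kappa_k$ depends only on $u^1,\dots,u^k$. By time invariance, it equals $\kappa(u^k)$ if $u^1=\dots=u^{k-1}=0$.

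\emph{Step 1: a priori bounds.}
Write $O^*(X)$ for a quantity of norm at most $2^{O(K)}X$, where the implied constant depends only on the plant. The maps $F$ and $G$ extend to Lipschitz holomorphic maps on fixed complex polydiscs. Hence $T$ is holomorphic and bounded by $1$ on a polydisc of radius $2^{-O(K)}$. The matrix $DT(0)^{-1}$ is the $N$-step response of a fixed linear system, the linearized inverse plant, and so is $O^*(1)$.

By Cauchy's estimates and the inverse function theorem, there are balls of radius $2^{-O(K)}$ about the origin on which $T$ and its local inverse are injective and causal, with derivatives up to order $d+3$ of size $O^*(1)$. By Condition 3, rounding at each time step evaluates $T$ there to any polynomial number of bits in polynomial time. Finite differences do the same for $DT$ and $D^2T$.

Let $\vartheta:=2^{-bK}$, where $b$ is a large constant. Each of the finitely many $O^*(\vartheta)$ terms below is then as small as we wish, and all points that we use lie in the above balls.

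\emph{Step 2: a trajectory that is curved in every episode.}
Define $\hat u$ by $\hat u^k=\vartheta^{K-k}\omega$, and put $\psi_k(\tau):=\kappa_k(\tau\hat u)$. The Taylor polynomial of $\kappa_k$ has a homogeneous part of degree $d$ that depends only on the first $k$ episodes. Evaluating it at $\hat u$ gives
\[
\psi_k^{(d)}(0)/d!=\vartheta^{d(K-k)}\,(c+O^*(\vartheta)).
\]
Since $\psi_k^{(d+1)}=O^*(1)$, we have $|\psi_k^{(d)}|/d!\ge|c|\vartheta^{dK}/4$ on $[0,\vartheta^{dK+1}]$.

Place $dK+1$ points in this interval, with spacing $\Delta:=\vartheta^{dK+1}/(dK+1)$. By the mean value theorem for divided differences, among any $d+1$ of them there is one with
\[
|\psi_k|\ge\frac{|c|\,\vartheta^{dK}\Delta^d}{4(d+1)} .
\]
Let $\eta\le1$ be a power of two below this bound, with $\log(1/\eta)=O(K^2)$. For each $k$, at most $d$ of the points have $|\psi_k|<\eta$. Hence some point has $|\psi_k|\ge\eta$ for all $k$. By evaluating every $\psi_k$ at every point to within $\eta/4$, we find a rational $\bar u=\tau\hat u$ with $|\kappa_k(\bar u)|\ge\eta/2$ for all $k$. From now on $\kappa_k$ means $\kappa_k(\bar u)$.

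\emph{Step 3: separating the episodes by scale.}
Put $\theta:=\vartheta\eta$ and $\varepsilon_k:=\theta^{K+1-k}$, so that $\varepsilon_k\le\theta$ and $\varepsilon_{k-1}=\theta\varepsilon_k$. Let $J:=DT(\bar u)^{-1}$. We describe a control by $w=u-\bar u$, and its output by $v=J(T(u)-T(\bar u))$. The map $w\mapsto v$ is causal, and its inverse is
\begin{equation}\label{eq:taylor}
w=v-\tfrac12J\,D^2T(\bar u)(v,v)+O^*(\|v\|^3).
\end{equation}
By causality, the estimate for episode $k$ involves only the first $k$ episodes of $v$. Suppose that
\begin{equation}\label{eq:near}
v^k=\varepsilon_k\sigma_ke+O^*(\theta\varepsilon_k^2),\qquad|\sigma_k|\le3,\qquad k=1,\dots,K.
\end{equation}
The episodes before $k$ then have size $O^*(\theta\varepsilon_k)$. Since $e_i=0$, Equation \eqref{eq:taylor} gives $w^k_i=\varepsilon_k^2(\kappa_k\sigma_k^2+O^*(\theta))$. Choose rational $\tilde\kappa_k$ within $\theta$ of $\kappa_k$. As $\theta/\eta=\vartheta$, we conclude that \eqref{eq:near} implies
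\begin{equation}\label{eq:key}
w^k=\varepsilon_k\sigma_ke+O^*(\varepsilon_k^2),\qquad
\frac{w^k_i}{\tilde\kappa_k\varepsilon_k^2}=\sigma_k^2+O^*(\vartheta).
\end{equation}
A bound on the control $w_i^k$ thus acts as a bound on $\sigma_k^2$, whatever happened in earlier episodes.

\emph{Step 4: the instance.}
Let $U$ be the box given by
\[
|w^k_l|\le2\varepsilon_k\quad(l\neq i),\qquad \tfrac34\le\frac{w_i^k}{\tilde\kappa_k\varepsilon_k^2}\le\tfrac54,\qquad k=1,\dots,K.
\]
It is admissible by Step 1. Let $\tilde J$ and $\tilde y$ be rational approximations of $J$ and $T(\bar u)$, with entries correct to within $\theta\varepsilon_1^2$. Then $\tilde J$ is invertible and $\tilde J^{-1}=O^*(1)$. The affine map $\tilde v(y):=\tilde J(y-\tilde y)$ differs from $J(y-T(\bar u))$ by $O^*(\theta\varepsilon_1^2)$ on the unit ball. Put $\sigma_k(y):=\tilde v(y)^k_j/\varepsilon_k$ and
\[
f(y):=\sum_{k=1}^K\frac{\|\tilde v(y)^k-\varepsilon_k\sigma_k(y)e\|_2^2}{(\theta\varepsilon_k^2)^2}+\Sigma(\sigma(y)).
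\]
This sum of squares of affine functions vanishes at the point $r$ with $\tilde v(r)^k=-\varepsilon_ke/3$ for all $k$. It therefore equals $(y-r)^TW(y-r)$ with $W\succeq0$. Both $U$ and $r$ are within $O^*(\vartheta)$ of the origin. Since $\log(1/\varepsilon_1)=O(K^3)$, all data are computed in polynomial time.

Suppose that $\sigma\in\{-1,1\}^K$ satisfies the instance, and take $y$ with $\tilde v(y)^k=\varepsilon_k\sigma_ke$ for all $k$. Then $f(y)=0$ and \eqref{eq:near} holds. By \eqref{eq:key}, the control that produces $y$ lies in the interior of $U$.

Conversely, suppose that $u\in U$ and $f(T(u))\le1$, and let $\sigma=\sigma(T(u))$. The bounds and causality give $v^k=w^k+O^*(\varepsilon_k^2)$, so that $|\sigma_k|\le3$. The first sum in $f$ now gives \eqref{eq:near}. By \eqref{eq:key} and the bounds on $w^k_i$, we have $\sigma_k^2\in[0.7,1.3]$, and hence $||\sigma_k|-1|\le\frac15$. Since $\Sigma(\sigma)\le1$, the instance is satisfiable by \eqref{eq:gap}. \qed

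\subsection{Proof of Theorem \ref{thm:fixed}}
At every reachable state, the next output is strictly monotone in $u\in I$. Hence $T_N$ is injective on $I^N$, and (i) follows as at the end of the proof of Theorem \ref{thm:main}(i).

For (ii), the minimum-phase assumption gives a norm and constants $\rho,C>0$ and $\mu<1$ such that
\begin{equation}\label{eq:iss}
\Psi(x,y)\in I,\qquad\|\Phi(x,y)\|\le\mu\|x\|+C|y|\qquad\text{for }\|x\|,|y|\le\rho .
\end{equation}
By monotonicity, every trajectory with controls in $I$ follows the inverse plant while it is in this region.

Some $T_N[I^N]$ is compact and not convex, so it contains two distinct points whose open connecting segment misses it. Extend their control sequences until both states have norm less than $\rho/2$. Then extend the shorter one, using \eqref{eq:iss} with $y=0$, until both have the same length $L$. By causality, the open segment between the resulting outputs $\bar y^-$ and $\bar y^+$ misses $T_L[I^L]$.

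For points $y^\pm$, write $y(\sigma):=\frac{1+\sigma}2y^++\frac{1-\sigma}2y^-$. We claim that there are distinct rational $y^\pm$ and a $\delta>0$ such that, from every initial state of norm at most $\delta$:
\begin{enumerate}[(A)]
\item both $y^+$ and $y^-$ are attainable with controls in $I$;
\item if controls in $I$ give an output within Euclidean distance $\delta$ of $y(\sigma)$, where $|\sigma|\le1+\delta$, then $||\sigma|-1|\le\frac15$ and the final state has norm at most $\rho$.
\end{enumerate}
Property (B) holds for all small $\delta$ and all $y^\pm$ close to $\bar y^\pm$. Otherwise a limit of counterexamples would give a control in $I^L$ with output on the closed segment $[\bar y^-,\bar y^+]$. That output must be an endpoint, so the limit has $|\sigma|=1$ and, by injectivity, a final state of norm less than $\rho/2$. This is a contradiction. Now choose $y^\pm$ in the open set $T_L[\interior I^L]$, which is dense in $T_L[I^L]$. After decreasing $\delta$, the implicit function theorem gives (A).

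Choose a positive rational $\delta'\le\min(\delta,\rho)$ with $C\delta'/(1-\mu)\le\min(\delta,\rho)/2$, and an integer $L'$ with $\mu^{L'}\rho\le\delta/2$. By \eqref{eq:iss}, a run of $L'$ outputs of modulus at most $\delta'$ takes a state of norm at most $\rho$ to one of norm at most $\delta$.

Use $K$ episodes of length $L+L'$. Let $(y(\sigma_k),0)$ be the orthogonal projection of $y^k$ onto the line $\{(y(\sigma),0)\}$, so that $\sigma_k$ is affine in $y^k$. Put
\[
f(y):=\frac1{\delta'^2}\sum_{k=1}^K\Big(\|y^k-(y(\sigma_k),0)\|_2^2+(\sigma_k-1)_+^2+(-\sigma_k-1)_+^2\Big)+\Sigma(\sigma).
\]
If $f\le1$ at an attainable output, then induction with (B) shows that every episode starts within $\delta$ of the origin and has $||\sigma_k|-1|\le\frac15$. The instance is then satisfiable by \eqref{eq:gap}. Conversely, given a satisfying $\sigma$, the same induction with (A) and \eqref{eq:iss} shows that the outputs $y^k=(y(\sigma_k),0)$ are attainable, and they give $f=0$. \qed

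\section{A single river reach}\label{sec:river}
We now turn to the system used in the experiment of \cite{BP}. A rectangular channel of width $w$ has levels $H_1,\dots,H_n$ and discharges $Q_0,\dots,Q_n$ on a staggered grid, with $n\ge2$. The inflow $Q_0=q$ is constant, the release $Q_n=u$ is the control, and the level $H_n$ at the gate is the output. Write $\bar A_i$ and $\bar P_i$ for the averages over nodes $i$ and $i+1$ of the cross section $A_i=w(H_i-H_i^b)$ and the wetted perimeter $P_i=w+2(H_i-H^b_i)$.

We use the semi-implicit scheme of \cite[(4.5)--(4.6)]{BPV}. As our flows are positive, we replace its smoothed absolute value and upwind switch by their exact values. With a superscript $+$ for the new time step and $a:=w\Delta x/\Delta t$, the scheme is
\begin{align}
a(H_i^+-H_i)&=Q_{i-1}^+-Q_i^+, &&1\le i\le n,\label{eq:mass}\\
Q_i^+-Q_i+\Delta t\,E_i+\frac{g\Delta t}{\Delta x}\bar A_i(H^+_{i+1}-H^+_i)+\frac{g\Delta t\bar P_i}{C^2\bar A_i^2}Q_iQ_i^+&=0, &&1\le i<n.\label{eq:mom}
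\end{align}
Here $g$ is the gravitational constant, $C$ is the Ch\'ezy coefficient, and
\[
E_i=\frac{2Q_i}{\bar A_i}\frac{Q_i-Q_{i-1}}{\Delta x}-\frac{Q_i^2}{\bar A_i^2}\frac{A_{i+1}-A_i}{\Delta x}.
\]
All parameters are rational, and outputs and targets are measured from the initial steady state.

\begin{thm}\label{thm:river}
Fix the geometry, the grid and the time step.
\begin{enumerate}[(a)]
\item For all $C,q>0$, and every steady state with algebraic coordinates and positive depths, the reach is a regular plant that is not polyhedral. Hence Theorem \ref{thm:main}(ii) applies to it.
\item Fix a rational still-water level above the bed. For all but at most one $C>0$, and all sufficiently small $q>0$ (depending on $C$), the reach has a steady state of the same volume for which the following problem is NP-hard. Given an admissible box, targets $r_t$ and a threshold, decide whether the minimum of $\sum_t(y_t-r_t)^2$ over the box is at most the threshold.
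\end{enumerate}
\end{thm}

Part (a) includes the parameter values of \cite[Table 1]{BP}. Part (b) needs neither weights nor coupling between time steps. It is, however, a statement about the exact optimum, and its proof uses exponentially large targets and exponentially narrow time-varying bounds. Neither part bears on the particular instance solved in \cite{BP}. They show that its good behaviour cannot be deduced from the model and the convexity of the objective alone.

In the proofs, $Q=(Q_1,\dots,Q_{n-1})$, the vectors $e_i$ are unit vectors, and $B$ is the $n\times(n-1)$ matrix with $(B^TH)_i=H_{i+1}-H_i$.

\subsection{Proof of Theorem \ref{thm:river}(a)}
Eliminating $Q^+$ gives $(aI+B\diag(c)B^T)H^+=h-ue_n$, where the vectors $h$ and $c$ depend only on the old state, and
\[
\frac1{c_i}=\frac{\Delta x}{g\Delta t\bar A_i}\Big(1+\frac{g\Delta t\bar P_iQ_i}{C^2\bar A_i^2}\Big).
\]
At positive depths and flows we have $c_i>0$. The matrix is then an irreducible non-singular M-matrix, so its inverse is positive. The new state is affine in $u$, and every new level is strictly decreasing in $u$. In particular, the plant is regular.

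Write $H_n^+=\alpha-\beta u$. Gaussian elimination gives
\[
\beta=\frac1{Z_n},\qquad Z_1=a,\qquad Z_{i+1}=a+\frac1{1/c_i+1/Z_i}.
\]
Thus $\beta>1/(na)$ whenever all $c_i>0$, and $\beta\to1/(na)$ when all $1/c_i\to0$.

Suppose that the plant is polyhedral, and take $N=2$. For each fixed $u_2$, the output $y_2$ is affine in $y_1$, and hence in $u_1$. So the value of $\beta$ in the second step is affine in $u_1$ near $q$. Being a rational function of $u_1$, it is affine identically.

After the first step, $\bar A_i$, $\bar P_i$ and $Q_i$ are affine in $u_1$, and $\bar A_i$ is not constant. Hence the rational functions $1/c_i$ tend to zero as $u_1\to\infty$, and $\beta$ tends to $1/(na)$. An affine function with a finite limit is constant. This contradicts $\beta>1/(na)$ at $u_1=q$. \qed

\subsection{Proof of Theorem \ref{thm:river}(b)}
We first show that three aspects of the response to a gate pulse can be told apart at the gate. We then use one of them to encode a partition problem.

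Use $z:=(q-u)/a$ as the control, and let $s$ be the deviation of $\sum_iH_i$ from its still-water value. By \eqref{eq:mass}, $s^+=s+z$. The scheme is rational and remains defined at $q=0$, for flows of either sign. We analyze that case and then pass to small $q>0$.

\emph{Step 1: the linear response.}
At $q=0$ still water is steady. The friction and convection terms are quadratic in $Q$, so the linearized scheme is
\[
a(H^+-H)=BQ^++aze_n,\qquad Q^+-Q=-DB^TH^+,\qquad D:=\frac{g\Delta t}{\Delta x}\diag(\bar A_i).
\]
The matrix $BDB^T/a$ is symmetric, tridiagonal and irreducible. It has simple eigenvalues $0<\omega_1^2<\dots<\omega_{n-1}^2$, and the last entries $\varphi_j$ of its unit eigenvectors are non-zero. In this eigenbasis, the linearized step splits into the conserved volume and $n-1$ oscillators. Their eigenvalues are $\lambda_j:=1/(1-\mathrm i\omega_j)$ and $\bar\lambda_j$, all inside the unit disc.

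By the implicit function theorem, for small $s$ and $q$ there is a steady state $\xi(s)$ of volume $s$, analytic in $(s,q)$ and algebraic when $s$ and $q$ are rational. The step with $z=0$ is a local contraction on states of equal volume, in a suitable norm. Let $h(s)$ be the gate level of $\xi(s)$.

Start at $\xi(s)$, apply the control $z$ in step $1$, and apply zero controls afterwards. Let $R_t(s,z)$ be the gate level at step $t\ge1$, minus $h(s+z)$. Since $R_t(s,0)=0$, we can write
\[
R_t(s,z)=z\,(\chi^0_t+\chi^1_ts+\chi^2_tz)+O(|s|^3+|z|^3).
\]

\emph{Step 2: the sequences $\chi^0,\chi^1,\chi^2$ are linearly independent.}
Let $q=0$. We use the linear independence of the sequences $t^k\lambda^t$ for distinct pairs $(k,\lambda)$ with $\lambda\ne0$.

In the linearized scheme, the pulse acts as an initial displacement $ze_n$ of the levels. Therefore
\[
\chi^0_t=\sum_{j=1}^{n-1}\varphi_j^2\operatorname{Re}\lambda_j^t,
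\]
and $\chi^1_t$ is the derivative of this expression with respect to $s$. The trace of $BDB^T$ has a positive derivative with respect to $s$, so some $\lambda_j$ has a non-zero derivative. Hence $\chi^1$ contains a term $t\lambda_j^t$, and $\chi^0,\chi^1$ are independent. Neither contains $\mu^t$, where $\mu:=|\lambda_1|^2$. It remains to show that $\chi^2$ does.

Take $s=0$ and expand the trajectory in powers of $z$. The first-order term does not depend on $C$, and it is a combination of the sequences $1,\lambda_j^t,\bar\lambda_j^t$. Its discharge contains $\lambda_1^tV+\bar\lambda_1^t\bar V$ with $V\neq0$, because $\varphi_1\ne0$. For $t\ge2$, the second-order term solves the linearized scheme, forced by products of first-order terms.

The numbers $1,\lambda_j,\bar\lambda_j$ have distinct arguments in $(-\pi/2,\pi/2)$, and the $|\lambda_j|$ are distinct. So $\mu$ is not an eigenvalue, and it is a product of two eigenvalues only as $\lambda_1\bar\lambda_1$. Since $1/\lambda_1+1/\bar\lambda_1=2$, the product $Q_iQ_i^+$ in \eqref{eq:mom} contributes $2|V_i|^2\mu^t$. With $\nu:=1-1/\mu\neq0$, the component $(\hat H,\hat Q)\mu^t$ of the second-order term therefore satisfies
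\[
a\nu\hat H=B\hat Q,\qquad \nu\hat Q+DB^T\hat H=-(C^{-2}\psi+\psi^\circ),\qquad\psi_i:=\frac{2g\Delta t\bar P_i}{\bar A_i^2}|V_i|^2 .
\]
Here $\psi^\circ$ collects the pressure and convection terms, and does not depend on $C$. As $(B\hat Q)_n=\hat Q_{n-1}$, elimination gives
\[
\hat H_n=-\frac1a\Big[\big(\nu^2I+DB^TB/a\big)^{-1}(C^{-2}\psi+\psi^\circ)\Big]_{n-1}.
\]
The matrix being inverted is a non-singular irreducible M-matrix, so its inverse is positive. Also $\psi\ge0$ and $\psi\ne0$. Thus $\hat H_n$ is a non-constant affine function of $C^{-2}$, and it vanishes for at most one $C$. For every other $C$ the three sequences are independent.

Independence is witnessed by a non-zero $3\times3$ minor, so it persists for small $q>0$. Fix such a $q$. There are then algebraic numbers $\rho_1,\dots,\rho_{t_*}$ with
\begin{equation}\label{eq:read}
\sum_{t=1}^{t_*}\rho_tR_t(s,z)=sz+O(|s|^3+|z|^3).
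\end{equation}

\emph{Step 3: the reduction.}
Given positive integers $m_1,\dots,m_K$ with sum $M$, it is NP-complete to decide whether $\sum_k\pm m_k=0$ for some choice of signs \cite[SP12]{GJ}. Let $\varepsilon:=2^{-b(K+\lceil\log_2M\rceil)}$, where $b$ is a large constant. Let $\mu_0\in(0,1)$ be the contraction factor from Step 1. Choose $L>t_*$, of order $\log(1/\varepsilon)$, with $\mu_0^{L-1}\le\varepsilon^3$, and put $N=KL$.

In the first step of episode $k$, allow any control $z_k$ with $|z_k|\le\varepsilon m_k$. For the moment, fix all other controls at zero. Put $s_k:=z_1+\dots+z_k$. By induction and contraction, the state stays within $O(\varepsilon M)$ of $\xi(0)$, and episode $k$ ends within $O(\varepsilon^3)$ of $\xi(s_k)$. Hence $y^k_t-y^k_L=R_t(s_{k-1},z_k)+O(\varepsilon^3)$ for $t\le t_*$. Define the vector $\pi$ by
\[
\pi^Ty:=\sum_{k=1}^K\sum_{t=1}^{t_*}\rho_t\,(y_t^k-y_L^k).
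\]
By \eqref{eq:read},
\begin{equation}\label{eq:quad}
2\pi^Ty=2\sum_ks_{k-1}z_k+O(K\varepsilon^3M^3)=\Big(\sum_kz_k\Big)^2-\sum_kz_k^2+O(K\varepsilon^3M^3).
\end{equation}

Now let each of the other controls range over an interval of radius $\varepsilon^32^{-b'N}$ about zero, where $b'$ is a large constant. Since one step of the scheme is Lipschitz, this moves each state by $O(\varepsilon^3)$. All depths and flows stay positive, so the box is admissible. Round $\pi$ to rational entries with error at most $\varepsilon^3$. Equation \eqref{eq:quad} remains valid after both changes.

Take $r:=-\pi/\varepsilon$ and write $\zeta_k:=z_k/\varepsilon\in[-m_k,m_k]$. Since $\|y\|_2^2=O(N\varepsilon^2M^2)$,
\[
\frac{\|y-r\|_2^2-\|r\|_2^2}{\varepsilon}=\frac{2\pi^Ty}{\varepsilon^2}+\frac{\|y\|_2^2}{\varepsilon}
=\Big(\sum_k\zeta_k\Big)^2-\sum_k\zeta_k^2+O(\varepsilon NM^3).
\]
The error is below $\frac14$ when $b$ is large. The quadratic on the right is of the kind used in classical hardness proofs for quadratic programming \cite[e.g.]{MK}. It is affine in each $\zeta_k$, so its minimum is attained at a vertex and equals $\min(\sum_k\pm m_k)^2-\sum_km_k^2$. Therefore the optimal tracking error is at most
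\[
\|r\|_2^2+\varepsilon\Big(\frac12-\sum_km_k^2\Big)
\]
if and only if a partition exists. The horizon and all data have polynomial size and are computed in polynomial time. \qed

\end{document}
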